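\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wspc}{\mathcal{D}}
\newcommand{\sites}{\mathcal{W}}
\newcommand{\verts}{\mathcal{V}}
\newcommand{\cost}{\mathcal{L}}
\newcommand{\dir}{\mathcal{E}}
\newcommand{\diam}{\operatorname{diam}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Near-Optimal Coverage by Dwell-Time Feedback: Recovery from Any Configuration in Time Independent of the Number of Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work shows that mobile sensors with intermittent, asynchronous measurements can approach the \emph{global} minimum of the locational cost in a time that does not depend on their number. The workspace is compact and convex, and the density lies between two positive constants. Each agent samples its Voronoi neighbors when its timer expires, and uses the sample only to set how long it dwells at its position. When the random dwell ends, it travels at bounded speed to a random waypoint. For every $\varepsilon>0$, we prove that the expected cost is within a factor $1+\varepsilon$ of the global minimum at every instant after a fixed recovery time. The recovery time is the same for all team sizes, all initial configurations, and all sampling schedules that obey given bounds and are independent of the agents' random draws. The same recovery follows any switch of the density. The agents use no communication, identifiers, or common clock. The controller is tuned to the team size, collisions are not modeled, and the constants obtained are at least exponential in $1/\varepsilon$.
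\end{abstract}

\section{Introduction}
\subsection{Motivation}
Lloyd's study of quantization~\cite{Lloyd} asks where to put $N$ points so that the mean squared distance from a random signal value to the nearest point is least. He found a necessary condition: each point must be the centroid of its Voronoi cell. Cort\'es \emph{et al.}~\cite{Cortes} read the points as mobile sensors and the mean squared distance as a \emph{locational cost}, and they turned the necessary condition into a feedback law.

The condition is far from sufficient. Place $N$ agents at the points $((2p-1)/(2N),1/2)$ of the unit square with uniform density. Every agent is at its centroid, and the cost exceeds $1/12$. The optimal cost is of order $1/N$. Hence, convergence to the set of centroidal configurations does not by itself certify the quality of coverage.

\subsection{Background}
Self-triggered and event-triggered controllers~\cite{Nowzari,Ajina} reduce the sensing needed to approach centroidal configurations. Zegers, Phillips, and Hicks~\cite{Zegers} use a simpler architecture, in which each agent owns a timer, measures its Voronoi neighbors when the timer expires, and holds its velocity in between. For solutions that remain in a specified set, they prove convergence to a neighborhood of the centroidal configurations under a bound of order $N^{-1/2}$ on the sampling intervals. They suggest timers that adapt to the state, as well as switching densities, as subjects for further study.

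Behind this line of work is the question of how much sensing good coverage requires. The architecture of~\cite{Zegers} suggests an answer, because an agent that holds its velocity can cross the workspace without measuring anything. We therefore remove feedback from the direction of motion and place all of it in the timing.

\subsection{Review of Prior Art}
Convergence theorems for Lloyd's algorithm, such as~\cite{Portales}, concern critical points. On a line, and for a different cost, Leonard and Olshevsky~\cite{Leonard} approach the optimum in a number of rounds that is essentially linear in $N$. Diffusive swarms~\cite{Elam} reproduce a prescribed macroscopic density, but the locational cost also depends on how neighboring agents are arranged.

Noise provides global guarantees in the long run. Simulated annealing converges under logarithmic cooling, also for motions with piecewise constant velocity~\cite{Monmarche}. For a fixed-mass version of the locational cost, Gu, Guo, and Zhang~\cite{Gu} prove that the best value seen by a Langevin scheme tends to the global minimum. These results do not give a time bound that is uniform in $N$.

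Our decision rule is a form of log-linear learning with marginal-contribution utilities~\cite{MAS,MS}, run as a trap dynamics in the sense of Bouchaud~\cite{Bouchaud}. That such rules have a Gibbs stationary law is well known. Fast convergence has been proved for potential games with a fixed number of actions~\cite{Shah,Borowski}. In coverage, the number of relevant positions grows with $N$.

Centralized local search with swaps of bounded size gives a $(1+\varepsilon)$-approximation for $k$-means in fixed dimension~\cite{CKM,FRS}. We adapt the blockwise comparison with an optimal solution from those analyses. We also follow the principle that a Markov chain can optimize long before it mixes if the reason for optimality is local~\cite{Holley,Liu}.

\subsection{Contributions}
Fix a compact convex workspace, positive bounds on the density, and $\varepsilon>0$. Theorem~\ref{thm:main} provides a randomized timer-based controller, tuned to $N$, with
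\begin{enumerate}
\item expected locational cost at most $1+\varepsilon$ times the global minimum, at every instant after a recovery time and from every initial configuration;
\item a recovery time, and hence a number of measurements per agent, that does not depend on $N$;
\item no required sampling rate: any sampling intervals in any range $[T_1,T_2]$ are allowed, provided that they are independent of the agents' random draws; and
\item the same recovery time after any switch of the density, and tolerance to slow drift.
\end{enumerate}
To our knowledge, no earlier distributed coverage controller has the first two properties, even with continuous sensing.

The proof has two parts. Section~\ref{sec:dwell} shows that stale samples and finite travel times cost little relative entropy per agent, compared with an ideal Markov chain. Section~\ref{sec:conv} shows that the ideal chain has a failure event of probability at most $e^{-N}$. This bound is strong enough to survive the comparison.

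\section{Preliminaries}
\subsection{Notation}
The Euclidean norm is $\Vert\cdot\Vert$, and $B(z,\rho)$ is the closed ball with center $z$ and radius $\rho$. We write $|E|$ for the cardinality of a finite set and for the volume of a region. The distance from $z$ to a finite family of points $X$ is $d(z,X)$. The family $X$ without its member $p$ is $X_{-p}$, and $s_+\triangleq\max\{s,0\}$.

\subsection{Jump Processes}
We use the following standard facts; see~\cite[Appendix 1]{KL} and~\cite{Bremaud}. Let $X_t$ be a finite irreducible Markov chain with rates $q(i,j)$, reversible with respect to a probability $\pi$, and let
\[
\dir(f)\triangleq\tfrac12\sum_{i,j}\pi(i)q(i,j)\big(f(j)-f(i)\big)^2 .
\]
Reversibility and the Feynman--Kac formula give
\begin{gather}
\PP_i(X_t=j)\le\pi(j)/\pi(i),\label{eq:rev}\\
\EE_i\exp\Big(\int_0^K W(X_t)\dd t\Big)\le\pi(i)^{-1/2}e^{K\Lambda},\label{eq:FK}
\end{gather}
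where $\Lambda\triangleq\sup\{\sum\pi Wf^2-\dir(f)\colon\sum\pi f^2=1\}$.

Next, let $\PP$ and $\QQ$ be laws of a point process on a bounded interval with finitely many marks $j$. Suppose that they have bounded predictable intensities $\hat\lambda_j$ and $\lambda_j$, the latter bounded away from zero. Their relative entropy is
\begin{equation}\label{eq:KL}
H=\EE_{\PP}\int\sum_j h(\hat\lambda_j,\lambda_j)\dd t,
\end{equation}
where $h(a,b)\triangleq a\log(a/b)-a+b$. For every event $\mathcal F$,
\begin{equation}\label{eq:ent}
\QQ(\mathcal F)\le e^{-N}\ \Longrightarrow\ \PP(\mathcal F)\le(H+1)/N .
\end{equation}
For $a\in[0,1]$ and $b\in(0,1]$, one has
\begin{equation}\label{eq:h}
h(a,b)\le 1+\log(1/b),\qquad h(a,b)\le|\log(a/b)| .
\end{equation}
The second bound follows from $h\ge0$ and $h(a,b)+h(b,a)=(a-b)\log(a/b)$.

\section{Problem Formulation}
Let $\wspc\subset\RR^n$ be compact and convex with nonempty interior. The agents are indexed by $\verts\triangleq\{1,\dots,N\}$, $N\ge2$, and obey
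\[
\dot x_p=u_p,\qquad \Vert u_p\Vert\le k_1 .
\]
They are points and may coincide. The density at time $t$ is $\varphi_t\colon\wspc\to[\varphi_{\min},1]$, where $\varphi_{\min}>0$. It is nonrandom and jointly measurable in time and space. The locational cost and its minimum are
\[
\cost_t(x)\triangleq\int_\wspc d(z,x)^2\varphi_t(z)\dd z,\qquad
\cost_t^*\triangleq\min_{x\in\wspc^N}\cost_t(x).
\]
The \emph{marginal value} of agent $p$ is the increase in cost that its removal would cause:
\begin{equation}\label{eq:U}
\begin{aligned}
U_p(t,x)&\triangleq\int_\wspc g_p(z;x)\varphi_t(z)\dd z,\\
g_p(z;x)&\triangleq\big(d(z,x_{-p})^2-\Vert z-x_p\Vert^2\big)_+ .
\end{aligned}
\end{equation}
Note that $g_p(z;x)$ vanishes unless $p$ is the unique agent nearest to $z$, and that it cannot increase when agents are added.

The value $U_p$ can be computed from the information used in~\cite{Zegers}: the positions of $p$ and of its Voronoi neighbors, and the density on its Voronoi cell $V_p$. Indeed, let $z\in V_p$, and let $q$ be nearest to $z$ among the other agents. The segment from $z$ to $x_q$ lies in the cell of $q$ for the family $x_{-p}$. It contains a point equidistant from $x_p$ and $x_q$, and that point belongs to $V_p\cap V_q$.

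\begin{definition}\label{def:cov}
The team achieves \emph{$\varepsilon$-optimal coverage with recovery time $t_*$ and drift tolerance $\delta$} if
\[
\EE\,\cost_t(x(t))\le(1+\varepsilon)\cost_t^*
\]
for every $t\ge t_*$ such that $\sup_{s\in[t-t_*,t]}\Vert\varphi_s-\varphi_t\Vert_\infty\le\delta$.
\hfill$\triangle$
\end{definition}
For a static density, the bound applies to all $t\ge t_*$. For a switching density, it applies from $t_*$ after each switch until the next one. The objective is to achieve this with $t_*$ and $\delta$ independent of $N$.

\section{Hybrid System Modeling}\label{sec:model}
The controller has three parameters: a rate $\alpha>0$, a gain $\beta>0$, and a finite set $\sites\subset\wspc$ of \emph{sites}. Let $M\triangleq|\sites|$ and $T_3\triangleq\diam(\wspc)/k_1$. Agent $p$ stores a waypoint $w_p\in\sites$ and a held value $\hat U_p\ge0$. It is either \emph{resting} at $w_p$ or \emph{in flight} toward $w_p$.

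\emph{Sampling.} As in~\cite{Zegers}, a timer obeys $\dot\tau_p=-1$, and $0<T_1\le T_2$ are given. When $\tau_p=0$,
\begin{equation}\label{eq:sample}
\tau_p^+\in[T_1,T_2],\qquad \hat U_p^+=U_p(t,x).
\end{equation}
These are the only measurements.

\emph{Prompts.} A second timer has independent exponential resets and generates a Poisson process of \emph{prompts} with rate $\alpha$. Each prompt carries an independent \emph{mark} $(\chi,a)$, uniform on $[0,1]\times\sites$. The prompts of different agents are independent. A prompt causes a \emph{departure} if the agent is resting and
\begin{equation}\label{eq:rule}
\chi\le e^{-\beta\hat U_p}.
\end{equation}
Otherwise it is ignored.

\emph{Flight.} At a departure,
\begin{equation}\label{eq:fly}
w_p^+=a,\qquad u_p^+=(a-x_p)/T_3 .
\end{equation}
This input is held for time $T_3$, after which the agent rests with $u_p=0$.

Thus a resting agent leaves at the rate $\alpha e^{-\beta\hat U_p}$. Valuable agents dwell for a long time, and no measurement affects where an agent goes.

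An initial state is \emph{admissible} if, for each $p$, we have $x_p\in\wspc$, $\tau_p\in[0,T_2]$, $\hat U_p\ge0$, $w_p\in\sites$, and the agent either rests at $w_p$ or is on a straight flight that ends there by time $T_3$. Every configuration in $\wspc^N$ belongs to an admissible state. A \emph{sampling schedule} is a choice of all resets in~\eqref{eq:sample}. The initial state and the schedule may be deterministic or random, but they are assumed to be jointly independent of the prompts and marks. We condition on them throughout.

\subsection{Normalization}
For the analysis, rescale time so that $\alpha=1$, and space so that $|\wspc|=N$. The typical spacing between agents is then of order one. All symbols now refer to these units. Set
\[
\Delta\triangleq T_2+T_3,
\]
and assume $\Delta\le1/64$ and $\beta\ge1$. Fix a density $\varphi\colon\wspc\to[\varphi_{\min},1]$ with $\Vert\varphi_t-\varphi\Vert_\infty\le\delta$ at all times considered. Write $\cost$, $\cost^*$, and $U_p(x)$ for the quantities defined by $\varphi$. For a small $\theta\in(0,1/4]$, let $\sites$ be a maximal $\theta$-separated subset of $\wspc$. Every point of $\wspc$ is then within $\theta$ of a site.

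Large constants denoted by $c$ depend only on the shape of $\wspc$ and on $\varphi_{\min}$. Constants $C$ may also depend on $\theta$, and constants $C_\beta$ on $\theta$ and $\beta$. Their values may change from line to line. Until the last step of the proof of Theorem~\ref{thm:main}, $N$ is assumed to be large.

By convexity, $|B(z,\rho)\cap\wspc|\ge\rho^n/c$ for $z\in\wspc$ and $\rho\le\diam(\wspc)\le cN^{1/n}$. Volume comparisons then give, for small $\theta$,
\begin{equation}\label{eq:sizes}
N/c\le\cost^*\le cN,\qquad N\le M\le cN\theta^{-n}.
\end{equation}
For every measurable $E\subset\wspc$, they also give
\begin{equation}\label{eq:frac}
|\{a\in\sites\colon a\text{ is within }\theta\text{ of }E\}|\ge M|E|/(cN).
\end{equation}
Finally, for $b\in\wspc$, integration over $B(b,\rho/3)\cap\wspc$ shows that
\begin{equation}\label{eq:gain}
d(b,X)\ge\rho\ \Longrightarrow\ \cost(X\cup\{b\})\le\cost(X)-\rho^{n+2}/c .
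\end{equation}

\subsection{The Reference Chain}
Suppose that measurement were continuous and travel instantaneous. Agent $p$ would then jump to a uniform site at the rate $e^{-\beta U_p(x)}$. Describe a configuration on $\sites$ by its occupancy vector $\omega=(\omega_a)_{a\in\sites}$. Write $\omega-a+b$ for the result of moving one agent from $a$ to $b$, and set $\omega!\triangleq\prod_a\omega_a!$. The \emph{reference chain} makes this move at the rate
\[
q(\omega;a,b)\triangleq\frac{\omega_a}{M}\,e^{-\beta(\cost(\omega-a)-\cost(\omega))}.
\]
Let $\pi(\omega)\triangleq e^{-\beta\cost(\omega)}/(Z\,\omega!)$, where $Z$ normalizes. Then
\begin{equation}\label{eq:cond}
\pi(\omega)q(\omega;a,b)=\frac{e^{-\beta\cost(\omega-a)}}{ZM\,(\omega-a)!},
\end{equation}
so the chain is reversible with respect to $\pi$. It has at most $2^{N+M}$ states, and hence $Z\le2^{N+M}$.

\section{Completeness and Dwell-Time Analysis}\label{sec:dwell}
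\begin{lemma}\label{lem:complete}
Almost surely, the solution from an admissible state exists for all $t\ge0$, has finitely many jumps in bounded intervals, and remains admissible.
\hfill$\triangle$
\end{lemma}
\begin{proof}
The samples of an agent are at least $T_1$ apart, its prompts form a Poisson process, and each departure produces one arrival. Flights stay in $\wspc$ by convexity, and~\eqref{eq:fly} respects the speed bound.
\end{proof}

The next lemma shows that most agents have bounded marginal value, and hence short dwell times, however poor the configuration is. Its first part is a version of Dudley's approximation argument for convex bodies~\cite{Dudley}.

\begin{lemma}\label{lem:skel}
(a) For $s\ge1$, every finite nonempty $X\subset\wspc$ has a subset $S$, called a \emph{skeleton}, with $|S|\le s$ and
\[
d(z,S)^2\le d(z,X)^2+c(N/s)^{2/n}\quad\text{for all }z\in\wspc .
\]
(b) There is a constant $1\le u_0\le c$ such that, in any family $X$ of at least two agents, at most $N/4$ agents have $\int_\wspc g_p(z;X)\dd z>u_0$.

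\noindent(c) There is a set $Y\subset\sites$ with $|Y|\le(1-2\theta)N$ and $\cost(Y)\le\cost^*+c\theta N$.
\hfill$\triangle$
\end{lemma}
\begin{proof}
(a) Let $P(z)\in X$ be nearest to $z$. Cover $\wspc+\wspc$ by at most $s$ cubes of diameter at most $c(N/s)^{1/n}$. For each cube that contains a point of the form $z'+P(z')$, select one such $z'$ and put $P(z')$ in $S$. Let $z+P(z)$ lie in the cube of $z'$, and write $P=P(z)$ and $P'=P(z')$. Adding the nonnegative quantity $\Vert z'-P\Vert^2-\Vert z'-P'\Vert^2$ gives
\[
\begin{aligned}
\Vert z-P'\Vert^2-\Vert z-P\Vert^2&\le2\langle z-z',P-P'\rangle\\
&\le\tfrac12\Vert(z+P)-(z'+P')\Vert^2 .
\end{aligned}
\]
This proves the claim.

(b) Take $s=N/8$, and select one agent at each point of $S$. Every other agent has $g_p\le c$. The functions $g_p$ are nonzero on disjoint sets, so the integrals for these agents sum to at most $cN$. At most $N/8$ of them exceed $8c$.

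(c) Apply the same selection to an optimal configuration, and assign each point of $\wspc$ to a nearest agent. Among the unselected agents, delete the $\lceil2\theta N\rceil$ whose assigned regions are smallest. These regions have total volume at most $4\theta N$, so the cost rises by at most $c\theta N$. Move the remaining agents to their nearest sites. Since
\begin{equation}\label{eq:round}
(r+\theta)^2\le r^2+\theta(r^2+2)\quad\text{for }r\ge0,
\end{equation}
the cost rises by at most another $c\theta N$.
\end{proof}

The following observation is used repeatedly. Let $t\ge\Delta$. All agents with no departure in $[t-\Delta,t]$ rest throughout $[t-T_2,t]$. They are therefore at their current waypoints in every sample whose value is held at time $t$.

For $t\ge1$, call an agent a \emph{settler} at time $t$ if its latest departure lies in $[t-\frac1{32},t-\frac1{64})$. Let $\rho_t(z)$ be the distance from $z$ to the second nearest settler. Set $\rho_t(z)\triangleq\diam(\wspc)$ if there are fewer than two.

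\begin{lemma}\label{lem:holes}
For $t\ge1$ and $z\in\wspc$, one has $\EE\rho_t(z)^4\le ce^{4\beta u_0}$.
\hfill$\triangle$
\end{lemma}
\begin{proof}
Let $I\triangleq[t-\frac1{32},t-\frac1{64})$. Call an agent \emph{ready} if it is resting and $\hat U_p\le u_0$. Each of the following three counts fails with probability at most $ce^{-N/c}$, by Chernoff's bound.

First, there are at most $N/4$ prompts in $[t-\frac1{16},t]$. As long as this number has not been exceeded, at each $s\in I$ at least $3N/4$ agents have had no departure in $[s-\Delta,s)$. Let $X$ be the family of these agents. By the observation above, their held values are at most $\int g_p(z;X)\dd z$. By Lemma~\ref{lem:skel}(b), at least $N/2$ agents are ready.

Second, prompts addressed to ready agents therefore arrive with intensity at least $N/2$ on $I$. Their number is at least $N/160$.

Third, at most $N/320$ prompts in $[t-\frac1{32},t]$ are followed by another prompt of the same agent by time $t$. Indeed, this number is $\sum_p(\xi_p-1)_+$ for independent Poisson variables $\xi_p$ with mean $1/32$, and its mean is at most $N/2048$.

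When all three counts hold, at least $N/320$ prompts in $I$ are addressed to a ready agent and are that agent's last prompt up to time $t$. Condition on the prompt times of all agents, and reveal the marks in chronological order. Whether a prompt has these two properties is known before its own mark is revealed. Let $2\le\rho\le\diam(\wspc)$. By~\eqref{eq:frac}, the mark satisfies $\chi\le e^{-\beta u_0}$ and $a\in B(z,\rho)$ with probability at least $e^{-\beta u_0}\rho^n/(cN)$. In that case, it produces a settler in $B(z,\rho)$.

A binomial variable with mean $\mu$ is at most one with probability at most $2e^{-\mu/2}$. Hence
\[
\PP(\rho_t(z)>\rho)\le ce^{-N/c}+2\exp\big(-e^{-\beta u_0}\rho^n/c\big).
\]
Multiply by $4\rho^3$ and integrate up to $\diam(\wspc)\le cN^{1/n}$.
\end{proof}

A crowd in the initial state need not disperse completely in bounded time, and its remnant can have very small weight under $\pi$. We remove it in the analysis only. Fix $t_1\ge1$ and distinct sites $o_1,\dots,o_N$. For $t\ge t_1$, call an agent a \emph{laggard} if it has had no prompt in $(\Delta,t_1]$ and no departure in $(t_1,t]$. The expected number of laggards is at most $2Ne^{-t_1}$. Define the \emph{virtual configuration}
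\[
y_p(t)\triangleq\begin{cases}o_p,&p\text{ is a laggard at time }t,\\ w_p(t),&\text{otherwise.}\end{cases}
\]
The coordinate $y_p$ changes only at departures of $p$, when it jumps to the new waypoint. No settler is a laggard. Call an occupancy vector \emph{tame} if
\begin{equation}\label{eq:tame}
\sum_a\omega_a^2\le21N,\qquad\int_\wspc d(z,\omega)^4\dd z\le e^{9\beta u_0}N .
\end{equation}

\begin{lemma}\label{lem:tame}
For each $t\ge t_1$, the occupancy vector $\omega$ of $y(t)$ is tame with probability at least $1-c/N-ce^{-5\beta u_0}$.
\hfill$\triangle$
\end{lemma}
\begin{proof}
Since $d(z,\omega)\le\rho_t(z)$, Lemma~\ref{lem:holes} and Markov's inequality handle the second condition.

Call a prompt at a time $\sigma\in(0,t]$ \emph{fresh} if the same agent has no prompt in $(\sigma+\Delta,t]$. Let $f_a$ be the number of fresh prompts marked with the site $a$. Order the agents with $w_p(t)=a$ by their latest departure times, using time zero for those that never departed. Consider any of them except the first, and let $\sigma$ be its departure time. From $\sigma+T_3$ until $t$, it rests at $a$ together with the first agent. Its held value is therefore zero after $\sigma+\Delta$, and any prompt in $(\sigma+\Delta,t]$ would have made it leave. Thus either its departure was a fresh prompt, or it is a laggard. At most one laggard is placed at $a$ in $y(t)$. Consequently, $\omega_a\le2+f_a$, and
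\[
\sum_a\omega_a^2\le2N+\sum_a(2+f_a)f_a=2N+3F+2\Pi,
\]
where $F\triangleq\sum_af_a$ and $\Pi\triangleq\sum_a\binom{f_a}{2}$.

The fresh prompts of an agent lie within $\Delta$ of its last prompt. Hence $F$ is a sum of $N$ independent variables, each dominated by one plus a Poisson variable with mean $\Delta$. Chebyshev's inequality gives $\PP(F>3N)\le c/N$.

Freshness does not depend on the marks. Given the prompt times, $\Pi$ is therefore a sum of $\binom F2$ pairwise independent indicators with mean $1/M$. If $F\le3N$, its mean and variance are at most $9N/2$. Thus $\Pi\le5N$ outside a further event of probability at most $c/N$, and the first condition follows.
\end{proof}

We now bound the sample-and-hold error. The true departure rate $\hat\lambda_p(t)$ equals $e^{-\beta\hat U_p}$ at rest and zero in flight. The reference chain would use $\lambda_p(t)\triangleq e^{-\beta U_p(y(t))}$.

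\begin{lemma}\label{lem:error}
Let $1\le R<\diam(\wspc)$, and set
\[
\iota\triangleq e^{4\beta u_0}(R^{-2}+\delta)+R^{n+2}(\Delta+e^{-t_1}).
\]
For each $t\ge t_1$,
\begin{gather}
\EE\sum_ph(\hat\lambda_p(t),\lambda_p(t))\le c\beta\iota N,\label{eq:err1}\\
\EE\,\cost(x(t))\le\EE\,\cost(y(t))+c\iota N.\label{eq:err2}
\end{gather}
\hfill$\triangle$
\end{lemma}
\begin{proof}
Call an agent \emph{regular} if it is not a laggard and has no departure in $[t-\Delta,t]$. Settlers are regular. Let $A$ consist of all waypoints held by irregular agents during $[t-\Delta,t]$, together with the sites $o_p$ of the laggards. Both $\EE|A|$ and the expected number of irregular agents are at most $c(\Delta+e^{-t_1})N$.

Let $s_p\in[t-T_2,t]$ be the latest sampling time of agent $p$. By~\eqref{eq:h} and~\eqref{eq:U}, the sum in~\eqref{eq:err1} is at most the number of irregular agents plus $\beta\int_\wspc\psi(z)\dd z$, where
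\[
\begin{aligned}
\psi(z)\triangleq{}&\sum_{p\text{ regular}}\big|g_p(z;x(s_p))\varphi_{s_p}(z)-g_p(z;y(t))\varphi(z)\big|\\
&+\sum_{p\text{ irregular}}g_p(z;y(t)).
\end{aligned}
\]
All regular agents have the same positions in $y(t)$ and in every $x(s_p)$. Hence at most one regular $p$ has $g_p(z;x(s_p))>0$, and this value is at most $\rho_t(z)^2$. Likewise, $\sum_pg_p(z;y(t))\le\rho_t(z)^2$. Thus $\psi\le2\rho_t^2$.

Let $p(z)$ be the agent whose waypoint at time $t-\Delta$ is nearest to $z$, with ties broken by index. Call $z$ \emph{calm} if
\begin{enumerate}
\item[(i)] $\rho_t(z)\le R$,
\item[(ii)] $B(z,R)$ contains no point of $A$, and
\item[(iii)] $B(z,R)$ contains no agent in flight at time $s_{p(z)}$.
\end{enumerate}
At a calm point, $p(z)$ is regular, and only its term in $\psi(z)$ can be nonzero. The configurations $x(s_{p(z)})$ and $y(t)$ agree in $B(z,R)$, and this ball contains at least two agents. The two values of $g_{p(z)}$ are therefore equal, so $\psi(z)\le\delta\rho_t(z)^2$.

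Where (i) fails, $\psi\le2\rho_t^4/R^2$. By Lemma~\ref{lem:holes}, these points and the calm points together contribute at most $ce^{4\beta u_0}(R^{-2}+\delta)N$ to $\EE\int\psi$. Elsewhere $\psi\le2R^2$, so it remains to bound the volume on which (ii) or (iii) fails. For (ii), this volume is at most $cR^n|A|$.

For (iii), condition on the history up to $t-\Delta$. Since the sampling schedule is fixed, this determines $s\triangleq s_{p(z)}$. An agent $q$ in flight at time $s$ departed at a prompt at some time $s-rT_3$, with $r\in[0,1]$. Its destination is the site marked on that prompt. Its origin is either $\bar w_q\triangleq w_q(t-\Delta)$ or the site marked on another of its prompts in $[t-\Delta,t]$. Count all such prompts and pairs of prompts, whether or not they cause departures. The Poisson mean formula bounds the conditional probability that (iii) fails by
\[
\begin{aligned}
T_3\sum_q\int_0^1\Big[&\PP\big((1-r)\bar w_q+ra\in B(z,R)\big)\\
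&+\Delta\,\PP\big((1-r)a'+ra\in B(z,R)\big)\Big]\dd r,
\end{aligned}
\]
where $a$ and $a'$ are independent uniform sites. This bound does not depend on $s$, and its integral over $z$ is at most $c\Delta R^nN$. This proves~\eqref{eq:err1}.

Finally, $d(z,x(t))\le d(z,y(t))$ wherever (i) and (ii) hold, and $d(z,x(t))\le\rho_t(z)$ everywhere. The same estimates give~\eqref{eq:err2}.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}
We show that every tame state that is far from optimal can be improved in many ways, each using a bounded number of moves. A path argument in the style of~\cite{DS} converts this fact into a bound involving the Dirichlet form $\dir$ of the reference chain.

A \emph{script} is a sequence $(a_1,b_1),\dots,(a_j,b_j)$ of pairs of sites. Applied to $\omega^0=\omega$, it produces $\omega^i=\omega^{i-1}-a_i+b_i$, provided that each $a_i$ is occupied in $\omega^{i-1}$. It is \emph{$(\Gamma,\kappa)$-good} for $\omega$ if it can be applied and
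\[
\pi(\omega)\le\kappa\,\pi(\omega^j),\qquad
\pi(\omega)\le\Gamma M\pi(\omega^{i-1})q(\omega^{i-1};a_i,b_i)
\]
for all $i\le j$.

\begin{lemma}\label{lem:paths}
Give the scripts of length at most $C$ nonnegative weights that do not depend on the state and have sum at most $C$. Suppose that the scripts with any given pair in any given position have total weight at most $C/(NM)$. Let $\mathcal B'$ be a set of states, for each of which the $(\Gamma,\kappa)$-good scripts have total weight at least $p_0>0$. Then, for every $f$,
\[
\sum_{\mathcal B'}\pi f^2\le\frac{C\kappa}{p_0}\sum\pi f^2+\frac{C\Gamma}{p_0N}\,\dir(f).
\]
\hfill$\triangle$
\end{lemma}
\begin{proof}
For a good script of length $j$,
\[
f(\omega)^2\le2f(\omega^j)^2+2j\sum_{i\le j}\big(f(\omega^i)-f(\omega^{i-1})\big)^2 .
\]
Multiply by $\pi(\omega)$ and by the weight of the script, apply the two defining inequalities, and sum over $\omega\in\mathcal B'$ and its good scripts. The left side is at least $p_0\sum_{\mathcal B'}\pi f^2$. For a fixed script, each map $\omega\mapsto\omega^i$ is a translation and is therefore injective. The endpoint terms thus sum to at most $C\kappa\sum\pi f^2$. For each position $i$, grouping the scripts by $(a_i,b_i)$ bounds the remaining terms by $\Gamma M\cdot C(NM)^{-1}\dir(f)$.
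\end{proof}

\begin{lemma}\label{lem:form}
There is a constant $c_1\le c$ with the following property. Let $\mathcal B$ be the set of tame states with $\cost(\omega)>\cost^*+c_1\theta N$. If $\beta$ and $N$ are sufficiently large in terms of $\theta$, then, for every $f$,
\begin{equation}\label{eq:form}
\sum_{\mathcal B}\pi f^2\le\frac14\sum\pi f^2+\frac{C_\beta}{N}\,\dir(f).
\end{equation}
\hfill$\triangle$
\end{lemma}
\begin{proof}
Choose $2\le R_0\le c$ so that the gain in~\eqref{eq:gain} is at least $11u_0$ for $\rho=R_0-1$. Write $d(z)=d(z,\omega)$. We split $\mathcal B$ into two parts.

\textbf{Case I}: $\int_{\{d>R_0\}}d^2\ge\theta N$.
Give each script of length one the weight $1/(NM)$. The total weight is $M/N\le C$.

By Lemma~\ref{lem:skel}(b), at least $3N/4$ agents have marginal value at most $u_0$. By~\eqref{eq:tame} and the Cauchy--Schwarz inequality, they occupy at least $N/38$ distinct sites $a$. In the same way, $|\{d>R_0\}|\ge\theta^2e^{-9\beta u_0}N$. By~\eqref{eq:frac}, at least $Me^{-9\beta u_0}/C$ sites $b$ satisfy $d(b)\ge R_0-1$.

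A move from such an $a$ to such a $b$ lowers the cost by at least $10u_0$ and does not increase $\omega!$. It is therefore good with $\Gamma=e^{\beta u_0}$ and $\kappa=e^{-10\beta u_0}$. Lemma~\ref{lem:paths} applies with $p_0=e^{-9\beta u_0}/C$. Its first coefficient is at most $Ce^{-\beta u_0}$, which is at most $1/8$ for large $\beta$.

\textbf{Case II}: $\int_{\{d>R_0\}}d^2<\theta N$. In particular, $\int_\wspc d^2\le cN$.

\emph{Blocks.} Partition $\RR^n$ into half-open cubes of side $\ell>2$, and call those that meet $\wspc$ \emph{blocks}. For large $N$, their number $J$ lies between $N/\ell^n$ and $2N/\ell^n$. Take $Y$ from Lemma~\ref{lem:skel}(c). For a block $Q$, let $Y_Q$ consist of $Y\cap Q$ and all sites within $\theta$ of $\partial Q$. There are at most $c(\ell/\theta)^{n-1}$ sites of the latter kind. We can thus fix $\ell\le C$ so that
\begin{equation}\label{eq:count}
\sum_Q|Y_Q|\le(1-\theta)N .
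\end{equation}
A segment in $\wspc$ with exactly one endpoint in $Q$ meets $\partial Q$, and so it passes within $\theta$ of $Y_Q$. Hence
\begin{equation}\label{eq:in}
d(z,Y_Q)\le d(z,Y)+\theta\quad\text{for }z\in Q\cap\wspc .
\end{equation}
Assign each point of $\wspc$ to a nearest occupied site. Let $E_Q$ be the set of points assigned to sites in $Q$. The same argument gives
\begin{equation}\label{eq:out}
d(z,Y_Q)\le d(z)+\theta\quad\text{for }z\in E_Q\setminus Q .
\end{equation}
Define
\[
\begin{aligned}
I_Q&\triangleq\int_{Q\cap\wspc}\big(d(z,Y_Q)^2-\min\{d(z),R_0\}^2\big)\varphi(z)\dd z,\\
O_Q&\triangleq\theta\int_{E_Q}\big(d(z)^2+2\big)\dd z .
\end{aligned}
\]
Then $|I_Q|\le C$ and $O_Q\ge0$. By~\eqref{eq:round},~\eqref{eq:in}, and the assumption of this case,
\begin{equation}\label{eq:sums}
\sum_QI_Q\le(c_2-c_1)\theta N,\qquad\sum_QO_Q\le c_2\theta N,
\end{equation}
where $c_2\le c$ does not depend on $c_1$. Set $c_1\triangleq11c_2+2$.

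Consider distinct blocks $Q_1,\dots,Q_m$. Suppose that a state $\omega'$ retains all agents of $\omega$ outside these blocks and occupies all sites of every $Y_{Q_i}$. Separate the points inside the blocks from those outside, and use~\eqref{eq:round} and~\eqref{eq:out} for the latter. This gives
\begin{equation}\label{eq:swap}
\cost(\omega')-\cost(\omega)\le\sum_{i\le m}(I_{Q_i}+O_{Q_i}).
\end{equation}

\emph{Weights.} Say that a site is \emph{near} a block if it is within $\theta$ of it. At most $G\le C$ sites are near one block, and each site is near at most $2^n$ blocks. Let $m\le C$ be an integer to be chosen, and set $k\triangleq mG$. Draw blocks $Q_1,\dots,Q_m$ and \emph{relay sites} $v_1,\dots,v_k$, all independently and uniformly. Call a script \emph{available} if it has the form
\[
(a_1,v_1),(v_1,b_1),\dots,(a_j,v_j),(v_j,b_j),\qquad1\le j\le k,
\]
where every $a_i$ and $b_i$ is near a drawn block. The weight of a script is the probability that it is available.

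Each draw makes at most $k^{2k+1}$ scripts available, so the total weight is at most $C$. Prescribing one pair in one position prescribes a relay site and requires another given site to be near a drawn block. This has probability at most $m2^n/(JM)$. The weights therefore satisfy the hypotheses of Lemma~\ref{lem:paths}.

\emph{Good scripts.} Fix $\omega$. Let $\omega(Q)$ be its number of agents in $Q$, and let $S$ be a skeleton of its occupied sites with $s=J/(20m)$. For a suitable $m\le C$ and large $N$, each of the following events has probability at least $9/10$:
\begin{enumerate}
\item $\sum_iI_{Q_i}\le(c_2-c_1+1)\theta mN/J$;
\item $\sum_iO_{Q_i}\le10c_2\theta mN/J$;
\item $\sum_i\omega(Q_i)\ge\sum_i|Y_{Q_i}|$;
\item the drawn blocks are distinct and do not meet $S$;
\item $\sum_i|E_{Q_i}|\le10mN/J$;
\item at most $10\cdot2^nmN/J$ agents are near drawn blocks;
\item at most $10k$ agents are on relay sites.
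\end{enumerate}
Event 1 follows from~\eqref{eq:sums} and Chebyshev's inequality. So does event 3, with~\eqref{eq:count} in place of~\eqref{eq:sums}: the mean of $\omega(Q)-|Y_Q|$ is at least $\theta N/J$, and its variance is at most $C$ because $\sum_Q\omega(Q)^2\le21GN$. Event 4 fails with probability at most $m^2/J+1/20$. The other events follow from Markov's inequality. We also take $m$ large enough that $\theta mN/J\ge1$.

All seven events hold with probability at least $3/10$. When they do, let $b_1,\dots,b_j$ enumerate $\bigcup_iY_{Q_i}$. By events 3 and 4, we can choose $j$ agents in the drawn blocks. Let $a_1,\dots,a_j$ be their sites. The resulting script is available and can be applied. By events 1 and 2 and~\eqref{eq:swap}, it lowers the cost by at least one.

Every intermediate state, even with its moving agent removed, retains all agents outside the drawn blocks, and hence occupies $S$. Its squared distance function exceeds $d^2$ only on $\bigcup_iE_{Q_i}$, and there by at most $C$, according to Lemma~\ref{lem:skel}(a). By event 5, its cost is at most $\cost(\omega)+C$. By events 6 and 7, every site that receives an agent has occupancy at most $C$ throughout. The product of factorials thus never exceeds $C\,\omega!$.

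By~\eqref{eq:cond}, the script is good with $\Gamma=Ce^{C\beta}$ and $\kappa=Ce^{-\beta}$. Lemma~\ref{lem:paths} applies with $p_0=3/10$, and its first coefficient is at most $1/8$ for large $\beta$. Adding the two cases proves~\eqref{eq:form}.
\end{proof}

The factor $1/N$ in~\eqref{eq:form} is what removes $N$ from the recovery time.

\begin{lemma}\label{lem:chain}
If $\beta$ is sufficiently large in terms of $\theta$, there is a time $K\le C_\beta$ such that the following holds for large $N$. Let $\mathcal F$ be the event that $\omega(t)$ is tame for at least half of the time in $[0,K]$ and
\[
\cost(\omega(K))>\cost^*+(c_1+1)\theta N .
\]
For the reference chain started at any tame state, $\mathcal F$ has probability at most $e^{-N}$.
\hfill$\triangle$
\end{lemma}
\begin{proof}
On $\mathcal F$, the chain either spends time at least $K/2$ in $\mathcal B$ or visits a tame state outside $\mathcal B$.

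Let $\gamma\triangleq N/C_\beta$, with the constant from~\eqref{eq:form}. For $W=\gamma1_{\mathcal B}$, that inequality gives $\Lambda\le\gamma/4$ in~\eqref{eq:FK}. The first alternative thus has probability at most $\pi(\omega(0))^{-1/2}e^{-\gamma K/4}$. A tame state satisfies $\omega!\le e^{21N}$ and $\cost(\omega)\le C_\beta N$. Hence $\pi(\omega(0))\ge e^{-C_\beta N}$. A choice of $K$ independent of $N$ makes the probability at most $e^{-N}/2$.

For the second alternative, apply the strong Markov property at the first visit to a tame state $\omega\notin\mathcal B$. Every state $\omega'$ with $\cost(\omega')>\cost^*+(c_1+1)\theta N$ satisfies $\pi(\omega')/\pi(\omega)\le e^{21N-\beta\theta N}$. By~\eqref{eq:rev}, the probability of being in such a state at time $K$ is at most $2^{N+M}e^{21N-\beta\theta N}$. Since $M\le CN$, this is at most $e^{-N}/2$ for large $\beta$.
\end{proof}

The main result is stated in the original units.

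\begin{theorem}\label{thm:main}
Let $\wspc\subset\RR^n$ be compact and convex with nonempty interior, and let $\varphi_{\min}\in(0,1]$ and $\varepsilon>0$. There are positive constants $K_*$, $\Delta_*$, and $\delta$, depending only on $(\wspc,\varphi_{\min},\varepsilon)$, with the following property. For every $N\ge2$, there are a site set $\sites$ and a gain $\beta$, depending only on these data and on $N$, such that, for all $k_1>0$ and $0<T_1\le T_2$, the controller~\eqref{eq:sample}--\eqref{eq:fly} with
\[
\alpha=\frac{\Delta_*}{T_2+\diam(\wspc)/k_1}
\]
achieves $\varepsilon$-optimal coverage with drift tolerance $\delta$ and recovery time
\[
t_*=\frac{K_*}{\Delta_*}\Big(T_2+\frac{\diam(\wspc)}{k_1}\Big).
\]
This holds for all densities $\varphi_t$ with values in $[\varphi_{\min},1]$, and for all admissible initial states and sampling schedules that are independent of the prompts and marks. During a recovery time, each agent takes at most $1+t_*/T_1$ measurements and makes at most $K_*$ departures in expectation.
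\hfill$\triangle$
\end{theorem}
\begin{proof}
The last sentence follows from the timer bounds and $\alpha t_*=K_*$. For the rest, fix a time $t$ as in Definition~\ref{def:cov} and set $\varphi=\varphi_t$. Condition on the history up to the start of any time window that ends at $t$. The state there is admissible by Lemma~\ref{lem:complete}, and the later prompts are independent of that history. It therefore suffices to find a normalized window length such that the cost bound holds at the end of the window, from every admissible state and for all sufficiently small $\Delta$ and $\delta$.

\emph{Large teams.} Use the window $[0,t_1+K]$, with $K$ from Lemma~\ref{lem:chain}. Condition on the history up to $t_1$. The later departures, marked by agent and destination, determine $y$, the positions, and the held values. Under the true law, each mark $(p,a)$ has intensity $\hat\lambda_p/M$. Let $\QQ$ be the law with intensities $\lambda_p/M$. Under $\QQ$, the occupancy vector of $y(t_1+\cdot)$ is the reference chain.

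By~\eqref{eq:KL} and~\eqref{eq:err1}, the expected relative entropy on $[t_1,t_1+K]$ is at most $c\beta K\iota N$. By Lemma~\ref{lem:chain} and~\eqref{eq:ent}, the true probability that $y(t_1)$ is tame and $\mathcal F$ occurs is at most $c\beta K\iota+1/N$.

By Lemma~\ref{lem:tame} and Markov's inequality, the probability that $y$ is not tame at $t_1$, or is tame for less than half of $[t_1,t_1+K]$, is at most $c/N+ce^{-5\beta u_0}$. Hence the event $\cost(y(t_1+K))>\cost^*+(c_1+1)\theta N$ has probability at most
\[
c\big(e^{-5\beta u_0}+\beta K\iota+1/N\big).
\]
Lemma~\ref{lem:holes} gives $\EE\,\cost(y(t_1+K))^2\le ce^{4\beta u_0}N^2$. Apply the Cauchy--Schwarz inequality on this event, and then use~\eqref{eq:err2}:
\begin{equation}\label{eq:final}
\begin{aligned}
\frac{\EE\,\cost(x(t_1+K))-\cost^*}{N}\le{}&(c_1+1)\theta+ce^{-\beta u_0/2}+c\iota\\
&+ce^{2\beta u_0}\sqrt{\beta K\iota+1/N}.
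\end{aligned}
\end{equation}

Choose the parameters in the following order. By~\eqref{eq:sizes}, there is a $\theta$ independent of $N$ and $\varphi$ with $(c_1+3)\theta N\le\varepsilon\cost^*$. Choose $\beta$ large enough for Lemmas~\ref{lem:form} and~\ref{lem:chain} and so that $ce^{-\beta u_0/2}\le\theta$. This fixes $K$. The quantity $\iota$ can now be made arbitrarily small by taking $R$ large, then $t_1$ large and $\Delta$ and $\delta$ small. Finally, take $N\ge N_0$, where $N_0$ is large enough for all the lemmas and for $R<\diam(\wspc)$. These choices can make the sum of the last two terms in~\eqref{eq:final} at most $\theta$, which proves the bound for $N\ge N_0$.

\emph{Small teams.} Fix $N<N_0$. Choose $\sites$ so that its best $N$-agent configuration has cost at most $(1+\varepsilon/4)\cost^*$. The stationary mean cost of the reference chain exceeds this cost by at most $\beta^{-1}\log(M^N)$, which is at most $\varepsilon\cost^*/4$ for large $\beta$. The rates of the chain are bounded below, so after some fixed time its mean cost is at most $(1+3\varepsilon/4)\cost^*$ from every state. All these choices are uniform in $\varphi$.

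Drive the true system and the reference chain with the same initial waypoints, prompts, and marks over a window of this length. As $\Delta\to0$, with probability tending to one, no prompt is within $\Delta$ of another prompt or of an end of the window. Every decision then uses a sample of the current configuration, with all agents at rest. As $\delta\to0$ as well, all decisions of the two systems agree with probability tending to one. The ratio $\cost/\cost^*$ is bounded for fixed $N$, so the required bound follows.

To finish, let $K_*$ be the largest of the finitely many window lengths obtained, and let $\Delta_*$ and $\delta$ be the smallest of the tolerances.
\end{proof}

\section{Discussion}
\subsection{Consequences}
Since $\cost_t\ge\cost_t^*$, Markov's inequality shows that the cost exceeds $(1+\sqrt\varepsilon)\cost_t^*$ with probability at most $\sqrt\varepsilon$, at each time covered by Theorem~\ref{thm:main}.

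The agents also become nearly centroidal, although none of them computes a centroid. Let $m_p$ be the mass of the cell of agent $p$, with ties broken by index, and let $e_p$ be its centroid error. Moving all agents to their centroids lowers the cost by at least $\sum_pm_p\Vert e_p\Vert^2$. Hence $\EE\sum_pm_p\Vert e_p\Vert^2\le\varepsilon\cost_t^*$.

The agents keep relocating, which is what allows recovery. In the long run, each is in flight for a fraction of the time that is at most $\alpha T_3\le\Delta_*$.

\subsection{Comparison}
No controller with speed at most $k_1$ can avoid a recovery time of order $\diam(\wspc)/k_1$ for large teams. Start all agents at one end of a diameter of $\wspc$. Until time $\diam(\wspc)/(2k_1)$, the cost is bounded below independently of $N$, whereas $\cost_t^*\to0$ as $N\to\infty$. When $T_2\le\diam(\wspc)/k_1$, the time $t_*$ is therefore optimal up to a factor that depends only on $(\wspc,\varphi_{\min},\varepsilon)$.

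Under the hypotheses of~\cite[Theorem 1]{Zegers}, an agent moves less than $\nu/(L_p\sqrt N+1)$ between samples, where $\nu$ is the centroid tolerance and $L_p$ is the Lipschitz constant used there. Traveling a fixed distance thus takes at least of order $L_p\sqrt N/\nu$ measurements. In Theorem~\ref{thm:main}, the number of measurements needed for the entire recovery is bounded in $N$.

\subsection{Limitations}
The constants produced by the proof are at least exponential in $1/\varepsilon$. The theorem determines the scaling in $N$ and does not supply practical tuning rules. No simulations are reported. For large teams, the gain is proportional to $N^{1+2/n}$ and the site spacing to $N^{-1/n}$, so the design uses the team size. Flights are assumed to be exact, and collisions are not avoided. Schedules that react to the agents' random draws are excluded, since they could time each sample to coincide with a passing agent.

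\section{Conclusion}
On a convex workspace with a density bounded above and away from zero, feedback through dwell times alone brings the expected locational cost within any fixed factor $1+\varepsilon$ of its global minimum. It uses only intermittent samples of Voronoi neighbors. The time and the number of measurements needed to recover from any configuration, or from any switch of the density, do not depend on the size of the team.

Open questions include the best possible dependence on $\varepsilon$, a controller that needs no knowledge of $N$, and whether centroid steps taken during the dwell can be included without losing the guarantee.

\end{document}
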